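# Selecting invalid instruments guarantees far less than averaging over them in Mendelian randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelian randomization studies often have a few trusted instruments and $K$ further sets of instruments that may be invalid. Focused selection adds the set with the smallest estimated mean square error. We grant the premise of this method, that at least one set improves on the trusted instruments alone, and ask how much improvement can be guaranteed without knowing which set it is. We work in the Gaussian limit experiment with disjoint sets. If some set $k$ has bias at most $B_k$ standard errors, the best guaranteed proportional reduction in mean square error is $(1+o(1))\pi^2/(\sum_kB_k)^2$ as $K$ grows. An explicit weighted average of the candidate estimators attains this order, $K^{-2}$. Rules that select one candidate behave very differently. Their best guarantee is positive but at most of order $\exp(-cK/\log K)$, whatever criterion they use, and it is exponential in $K$ when the additional sets are precise. The proof constructs a prior under which the data are informative about the error of the trusted estimate, but almost none of that information can be used by selecting.

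## 1 Introduction

### 1.1 Background

Mendelian randomization (MR) estimates a causal effect by treating genetic variants as instruments. A handful of variants may be trusted on biological grounds, while hundreds of others could affect the outcome directly. Patel et al. (2021) (henceforth PDZB) group the doubtful variants into $K$ sets. They use the focused criterion of DiTraglia (2016) to decide which set, if any, to add to the trusted ones. Their motivation is that a slightly invalid set can remove more variance than it adds in squared bias.

An oracle who knows the biases can therefore improve on the *Valid estimator*, which uses only the trusted instruments. No feasible rule can do so at every parameter value, since the Valid estimator is admissible in the limit experiment when the biases are unrestricted. That objection, however, counts parameter values at which every additional set is useless.

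Suppose those values are ruled out, and we are told that one of the $K$ sets does improve estimation. How large an improvement can then be guaranteed? And can it be obtained by selecting a set?

### 1.2 Recent developments

For one possibly biased estimator, the trade-off between gains at small biases and losses at large ones is well studied; see Bickel (1984), de Chaisemartin and D'Haultfœuille (2020), and Armstrong et al. (2025). With $K=1$ there is no doubt about which candidate is the good one.

With several sources, Chakraborty and Maity (2026) show that the oracle rate is generally unattainable. Their risk bounds hold up to multiplicative constants, so they do not determine whether the Valid estimator can be beaten. You et al. (2026) study confidence balls when at least $q$ of $K$ sources are reliable, and find no first-order gain in low dimension if $2q\le K$. We determine the small gain that remains for point estimation.

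Two results address noiseless relatives of our problem. For a normal mean restricted to a known interval of length $2A$, Levit (1980) and Bickel (1981) show that the minimax risk is $1-\pi^2/A^2+o(A^{-2})$. We use their cosine-squared prior and tangent-shaped correction. Barletta and Dytso (2026) show that a $K$-component Gaussian location mixture has Fisher information at least $\log K/(\pi^2K^2)$. This gives a guaranteed gain when the mean is one of $K$ known points. In our problem the mean lies in one of $K$ intervals whose locations are unknown and are measured with noise.

Selection is also known to be suboptimal in aggregation. There it gives excess risk of order $\sqrt{\log K/n}$ from $n$ observations, while averaging gives $\log K/n$ (Juditsky et al., 2008). The separation we find concerns a different criterion and is nearly exponential. We know of no earlier result of this kind.

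### 1.3 Scope of this paper

Section 2 defines the guaranteed gain. Section 3 finds its sharp asymptotic value over all estimators. Section 4 shows that the gain available to selection rules vanishes faster than every power of $K$. This conclusion does not depend on the focused criterion, so changing the penalty, the threshold or the bias estimator cannot repair it.

We write $[K]=\{1,\dots,K\}$. The $N(0,s^2)$ density is $\phi_s$, with $\phi=\phi_1$, and $\Phi$ is the standard normal distribution function. Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on the number $\kappa$ in Assumptions 2 and 3. All proofs appear in the Supplementary Material below.

## 2 Candidate estimators and the guaranteed gain

### 2.1 The limit experiment

PDZB observe independent associations $\hat\beta_{X_j}\sim N(\beta_{X_j},\sigma_{X_j}^2)$ and $\hat\beta_{Y_j}\sim N(\theta_0\beta_{X_j}+\tau_j,\sigma_{Y_j}^2)$, with $\tau_j=0$ on a known set $V$. Given additional sets $S_1,\dots,S_K$, their Lemma 1 states the joint normal limit of the estimators based on $V,V\cup S_1,\dots,V\cup S_K$. For disjoint sets, and in units of the standard error of the Valid estimator, this limit has the following form.

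**Assumption 1** (candidate estimators). *We observe mutually independent $Z\sim N(\theta,1)$ and $Y_k\sim N(\mu_k,s_k^2)$, $k\in[K]$. The candidates are $\hat\theta_0=Z$ and $\hat\theta_k=Z+w_k(Y_k-Z)$. The numbers $s_k>0$ and $w_k\in(0,1]$ are known.*

Here $Z$ is the Valid estimator, and $Y_k$ is the estimator based on $S_k$ alone. In the notation of PDZB,
$$
w_k=\frac{\eta_{S_k}}{\eta_V+\eta_{S_k}},\qquad s_k^2=\frac{\eta_{S_k}+\zeta_{S_k}}{\eta_{S_k}^2}\cdot\frac{\eta_V^2}{\eta_V+\zeta_V},
$$
where $\eta_S=\sum_{j\in S}\Omega_j^{-1}\beta_{X_j}^2$, $\zeta_S=\sum_{j\in S}\Omega_j^{-2}\sigma_{X_j}^2\sigma_{Y_j}^2$ and $\Omega_j=\sigma_{Y_j}^2+\theta_0^2\sigma_{X_j}^2$.

Our theorems concern this experiment, with the sets fixed in advance. If the exposure associations are known, Assumption 1 holds exactly. In that case $(Z,Y)$ is sufficient in the submodel where $\tau_j/\beta_{X_j}$ is constant within each set, so our impossibility results cover procedures that use all the summary data. With many weak instruments, they cover procedures based on the candidate estimates.

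### 2.2 One good set

**Assumption 2** (variance reduction). *For a fixed $\kappa\in(0,1)$, the variances $v_k=(1-w_k)^2+w_k^2s_k^2$ of the candidates satisfy $v_k\le1-\kappa$ for all $k\in[K]$.*

Thus each set would be worth including if it were valid.

**Assumption 3** (one good set). *For known $B_1,\dots,B_K\in[\kappa,1/\kappa]$, we have $|\mu_k-\theta|\le B_k$ for at least one $k\in[K]$.*

The remaining biases are unrestricted. The mean square error (MSE) of $\hat\theta_k$ is $v_k+w_k^2(\mu_k-\theta)^2$. With $B_k=\sqrt{r-v_k}/w_k$, Assumption 3 therefore says exactly that some additional set gives an MSE of at most $r$.

### 2.3 Estimators and selection rules

The *gain* of an estimator $\hat\theta$ is $1-E(\hat\theta-\theta)^2$. The best guaranteed gain is
$$
G_K=\sup_{\hat\theta}\ \inf_{(\theta,\mu)}\ \{1-E(\hat\theta-\theta)^2\},
$$
where the infimum is over parameters satisfying Assumption 3.

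A *selection rule* always reports one of $\hat\theta_0,\dots,\hat\theta_K$. It may use the data in any way, may depend on the $B_k$, and may be randomized. Restricting the supremum to selection rules defines $G_K^{\rm sel}$.

The focused estimator is a selection rule. With strong instruments it minimises $(\hat\theta_k-Z)^2+1-2w_k$, where $w_0=0$. With many weak instruments, its bias estimates contain extra independent noise, which acts as randomization.

Its gain can be negative even when one set is exactly valid. Take $K=3$, biases $(-2.4,0,2.4)$, and the limit $s_k\to0$, $w_k\to1$. The focused estimator then errs by at least $2.4$ whenever $|Z-\theta|>1.2$. Its MSE is at least $2(2.4)^2\Phi(-1.2)>1.32$.

## 3 Estimation by combining instrument sets

### 3.1 A weighted average

Let $\operatorname{clip}(x)=\max\{-1,\min(1,x)\}$, and define
$$
\hat\theta_{\rm avg}=Z+\frac{q}{K^2}\sum_{k=1}^K\operatorname{clip}(\hat\theta_k-Z),\qquad q=\min_{k\in[K]}w_kP\{|N(B_k,1+s_k^2)|<1/w_k\}.
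$$
Each candidate may move the Valid estimator by a limited amount, as in Efron and Morris (1971). The implied weight on each $\hat\theta_k$, $k\in[K]$, lies in $[0,K^{-2}]$, so $\hat\theta_{\rm avg}$ is a convex combination of the candidates.

**Proposition 1** (Gain from averaging). *Under Assumptions 1–3, $q\ge c$ and the gain of $\hat\theta_{\rm avg}$ is at least $q^2/K^2$. If Assumption 3 fails, its gain is at least $-q^2/K^2$. Both statements allow arbitrary dependence among $Y_1,\dots,Y_K$.*

### 3.2 The sharp constant

**Theorem 1** (Best guaranteed gain). *Let $A=\sum_kB_k$. Under Assumptions 1–3,*
$$
(1-o(1))\frac{\pi^2}{A^2}\ \le\ G_K\ \le\ \frac{\pi^2}{A^2+\pi^2}.
$$
*The upper bound holds for every $K$. The $o(1)$ term tends to zero as $K\to\infty$, uniformly for fixed $\kappa$. The lower bound allows arbitrary dependence among $Y_1,\dots,Y_K$.*

Assumption 3 places $\theta$ in a union of intervals of total length at most $2A$. Theorem 1 says that this is asymptotically worth as much as one known interval of length $2A$. The noise in the locations costs nothing to leading order, even if it is many times wider than the intervals.

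For example, take fifteen sets that are each as informative as $V$, so that $s_k=1$ and $w_k=1/2$, and let $B_k=1$. An oracle reduces the MSE by at least 25%. No estimator can guarantee a reduction of 4.3%.

### 3.3 All unions of clusters

In their applications, PDZB use every union of a few clusters as a candidate set. The number of candidates is then exponential in the number of clusters, and the guarantee decays accordingly.

**Corollary 1** (Unions of clusters). *Let $m$ be even. Suppose the $Y_k$ are the $K=2^m-1$ averages of nonempty subsets of $m$ independent, equally precise Gaussian cluster estimates with unknown means. Keep the rest of Assumptions 1–3, with $B_k=B$. Then*
$$
c\,4^{-m}\le G_K\le\pi^2B^{-2}2^{-m}.
$$

## 4 Estimation by selecting an instrument set

### 4.1 The best selection rule

We return to disjoint sets.

**Theorem 2** (Best guaranteed gain from selection). *Let $K\ge2$ and $s=\max_ks_k$. Under Assumptions 1–3,*
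$$
e^{-CK}\ \le\ G_K^{\rm sel}\ \le\ C\exp\Big(-\frac{cK}{1+s^2\log K}\Big).
$$

Assumption 2 bounds $s$, so $G_K^{\rm sel}\le C\exp(-cK/\log K)$ always holds. If $s^2=O(1/\log K)$, both bounds are exponential in $K$.

It follows that averaging can guarantee a small gain $\gamma$ with of order $\gamma^{-1/2}$ candidate sets. Selection can do so with at most of order $\log(1/\gamma)\log\log(1/\gamma)$ sets.

### 4.2 Why selection fails

Under a prior, write the posterior mean of $\theta$ as $z+d(z,y)$. Moving the estimate from $z$ to $z+D$ lowers the posterior risk by $2dD-D^2$. An unrestricted estimator takes $D=d$, but a selection rule can only take $D=0$ or $D=w_k(y_k-z)$. If $d(\cdot,y)$ has a small slope and vanishes at every $y_k$, none of these moves helps.

We construct a prior with this property. The obstacle is that the prior is a distribution on $(\theta,\mu)$, whereas $d$ must vanish at the noisy values $y_k$, wherever they fall. We take the density of $\theta$ to be a staircase, and couple each step to small random displacements of the $\mu_k$. The coupling makes each step's contribution to the $z$-derivative of the marginal density a multiple of
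$$
\prod_{k=1}^K\big(1-e^{\alpha_k(y_k-z)}\big)
$$
for suitable $\alpha_k$. The staircase rises and then falls geometrically. Cutting it off where Assumption 3 ceases to hold therefore leaves only a tiny gain.

## 5 Conclusion

Knowing that some additional instrument set is good always permits a strict improvement on the Valid estimator. The size of the guarantee depends on how the candidates are used: it is of order $K^{-2}$ for averaging, and $\exp(-K^{1-o(1)})$ for selection. These are worst-case statements, and they do not rule out large gains at particular parameter values. They favour short lists of candidate sets, and averaging over the list.

When $s$ is fixed, the exponents in Theorem 2 differ by a factor of $\log K$, and we have not closed this gap. We have also not determined the gain from selection when $B_k=0$, when sets overlap, or when sets are formed from the same data.

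# Supplementary Material: Theoretical Results

## Notation

Let $X=Z-\theta$, $b_k=\mu_k-\theta$ and $\sigma_k^2=1+s_k^2$. Assumption 2 reads $w_k(2-w_k\sigma_k^2)\ge\kappa$, which implies
$$
w_k\ge\kappa/2,\qquad w_k\sigma_k^2\le2-\kappa,\qquad\sigma_k^2\le1/\kappa.\tag{S.1}
$$
The gain of $Z+D$ is $-E(2XD+D^2)$. We use Stein's identity $E[Xf(Z,Y)]=E[\partial_zf(Z,Y)]$ for bounded $f$ that are Lipschitz in $z$. Norms $\|\cdot\|_p$ are those of random variables.

## Combining instrument sets

**Proof of Proposition 1.** By (S.1), $q\ge c$. By Stein's identity, the gain is at least
$$
\frac{2q}{K^2}\sum_kw_kP\{|Y_k-Z|<1/w_k\}-\frac{q^2}{K^2}.
$$
Every summand is nonnegative, and a summand with $|b_k|\le B_k$ is at least $q$. □

In the next lemma and in the proof of Theorem 1, constants may also depend on a fixed $\delta\in(0,1)$.

**Lemma S.1** (Removing the location noise). *Let*
$$
H_k(x)=B_k\{(1+\delta)(2\Phi(x)-1)+(2\delta/\pi)\arctan x\}.
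$$
*There are Schwartz functions $r_k$ with $|r_k(x)|\le C/(1+x^2)$ such that, for every $b\in\mathbb R$ and $U\sim N(b,\sigma_k^2)$,*
$$
EH_k'(U)\ge\frac c{1+b^2},\qquad E[H_k'(U)+r_k'(U)]\ge1\{|b|\le B_k\}+\frac c{1+b^2}.
$$

*Proof.* The arctangent term contributes at least $2c/(1+b^2)$ to $EH_k'(U)$, which gives the first inequality.

Choose a smooth, compactly supported $f\ge1_{[-1,1]}$ with integral $2(1+\delta)$. The function
$$
f(x/B_k)-2(1+\delta)B_k(\phi*\phi_{\sigma_k})(x)
$$
has integral zero, so it is the derivative of a Schwartz function $R_k$. Since $(B_k,\sigma_k)$ lies in a fixed compact subset of $(0,\infty)^2$, the $R_k$ lie in a bounded subset of Schwartz space.

Let $\chi$ be smooth, even, compactly supported and equal to one near zero. Define $r_k$ by its Fourier transform,
$$
\widehat r_k(u)=\widehat R_k(u)\chi(u/T)e^{\sigma_k^2u^2/2}.
$$
As $T\to\infty$, $r_k'*\phi_{\sigma_k}\to R_k'$ in Schwartz space, uniformly in $k$. Fix $T$ so that the difference at every $b$ is at most $c/(1+b^2)$ in absolute value. The second inequality follows. For this $T$, the $r_k$ also lie in a bounded subset of Schwartz space. □

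**Proof of Theorem 1.**

*Part (i): upper bound.* We use the van Trees inequality (Gill and Levit, 1995). If $Z\sim N(\theta,1)$, and $\theta$ has an absolutely continuous density that vanishes at the ends of a compact interval and has Fisher information $I$, then every estimator has Bayes risk at least $1/(1+I)$.

Fix $\mu$ so that the intervals $[\mu_k-B_k,\mu_k+B_k]$ tile $[-A,A]$. Assumption 3 holds for all $|\theta|\le A$, and the law of $Y$ does not depend on $\theta$. The density $A^{-1}\cos^2(\pi\theta/2A)$ on $[-A,A]$ has $I=\pi^2/A^2$, which gives the bound.

*Part (ii): the estimator.* Put $\bar A=(1+2\delta)A$ and
$$
N=\sum_kH_k(Z-Y_k),\qquad Q=\sum_kr_k(Z-Y_k),\qquad\tilde Q=\operatorname{sgn}(Q)|Q|^{1-\epsilon},
$$
where $\epsilon\in(0,1/2]$ is chosen below. Write $N'$ and $Q'$ for derivatives in $Z$. Then $|N|<\bar A$, $N'\ge0$ and $|\tilde Q|/\bar A\le CK^{-\epsilon}$.

Let $l=\pi(1-\delta)/2$ and $\psi(u)=2l\tan(lu)$. On $[-1,1]$, $\psi$ is smooth, $\psi'\ge2l^2$, and
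$$
2\psi'-\psi^2=\pi^2(1-\delta)^2.\tag{S.2}
$$
Define
$$
\hat\theta=Z-\bar A^{-1}\psi(N/\bar A)-\bar A^{-2}\psi'(N/\bar A)\tilde Q.
$$
By Stein's identity, its gain $\Gamma$ satisfies
$$
\bar A^2\Gamma=2E\big[\psi'(N/\bar A)(N'+X\tilde Q)\big]-E\psi(N/\bar A)^2+O(K^{-\epsilon}).\tag{S.3}
$$

*Part (iii): its gain.* Let $M=(1+\kappa^{-2})\sum_k(1+b_k^2)^{-1}$. Assumption 3 gives $M\ge1$. We have
$$
\|N'\|_4+\|Q\|_4+\|N-EN\|_2\le CM.\tag{S.4}
$$
To see this, apply Minkowski's inequality and the bound $\{1+(b+x)^2\}^{-1}\le2(1+x^2)/(1+b^2)$. For the last term, first apply the Gaussian Poincaré inequality to each summand. No independence among the $Y_k$ is needed.

Put $\lambda=M^{-\epsilon}$, so that $1-\epsilon M\le\lambda\le1$. The elementary inequality $|\operatorname{sgn}(x)|x|^{1-\epsilon}-x|\le\epsilon(1+x^2)$, applied at $x=Q/M$, together with (S.4) and Stein's identity, gives
$$
E[X\tilde Q]\ge\lambda EQ'-C\epsilon M.
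$$
Hence, by Lemma S.1,
$$
E[N'+X\tilde Q]\ge(1-\lambda)EN'+\lambda E[N'+Q']-C\epsilon M\ge\lambda+cM-C\epsilon M.
$$
The constants do not depend on $\epsilon$. Fix $\epsilon$ small enough that the right side is at least one for all $M\ge1$.

Suppose $M\le K^{1/3}$, and put $u=EN/\bar A$. By (S.4), replacing $N/\bar A$ by $u$ in (S.3) causes an error $O(M^2/K)=o(1)$. Thus, by (S.2),
$$
\bar A^2\Gamma\ge2\psi'(u)-\psi(u)^2-o(1)=\pi^2(1-\delta)^2-o(1).
$$
If instead $M>K^{1/3}$, then (S.3) gives $\bar A^2\Gamma\ge cM-CM^{1-\epsilon}-C$, which tends to infinity. Both bounds are uniform in the parameters. Letting $K\to\infty$ and then $\delta\to0$ completes the proof. □

**Proof of Corollary 1.** The lower bound is Proposition 1. For the upper bound, let $n=m/2$ and fix the cluster means at $\pm nB2^i$, $0\le i<n$. A union containing one cluster from each pair has mean $B\sum_i\pm2^i$. These means are all the odd multiples of $B$ in $(-2^nB,2^nB)$. Assumption 3 therefore holds whenever $|\theta|\le2^nB$, and Part (i) above applies with $A=2^nB$. □

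## Selecting an instrument set

We first set up the prior described in Section 4.2. Let $\mathcal R$ be the set of powers of two $1,2,4,\dots$ that are smaller than $2K$, and put
$$
h=\kappa,\qquad a=\kappa^2/256,\qquad L=1+s^2|\mathcal R|,\qquad\epsilon=\epsilon_0/L.
$$
The number $\epsilon_0\in(0,ah/128]$ is fixed after Lemma S.4. Constants up to that point do not depend on it.

A *switch* is a triple $f=(k,\pm,r)$ with owner $k\in[K]$ and scale $r=r_f\in\mathcal R$. Define
$$
\alpha_f=\pm a(r^{-1/2}+L^{-1}),\qquad n_f=|\alpha_f|rh/16.
$$
For a set $J$ of switches, $\alpha(J)$ and $n(J)$ denote the corresponding sums.

A *configuration* $\omega$ is any set of switches. Let $\xi_k(\omega)$ be the sum of $\alpha_f$ over the switches in $\omega$ owned by $k$, and set
$$
\mu_k(\omega)=kh+s_k^2\xi_k(\omega),\qquad\ell_\omega(y)=\prod_k\phi_{s_k}(y_k-\mu_k(\omega)).
$$
By (S.1),
$$
s_k^2|\xi_k(\omega)|\le a(4s^2+1)\le h/4.\tag{S.5}
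$$
Thus $(\theta,\mu(\omega))$ satisfies Assumption 3 for every $\omega$ and every $\theta\in\Theta:=[h,Kh]$.

The steps of the staircase are indexed by $t\in[K-1]$ and placed near $x_t=(t+\tfrac12)h$. Call $(k,\pm,r)$ *active* at step $t$ if
$$
rh/2\le\pm(x_t-kh)<rh,
$$
and let $\mathcal F_t$ be the set of active switches. Each $k$ owns exactly one member of $\mathcal F_t$. A switch of scale $r$ is active during a single run of at most $r$ steps. At most $2r$ members of $\mathcal F_t$ have scale at most $r$.

Since $n_f\ge ah\sqrt{r_f}/16$, these facts give
$$
n_f\ge c,\qquad\sum_{f\in\mathcal F_t}e^{-n_f}\le C.\tag{S.6}
$$
Ordering switches by scale and using $|\alpha_f|\le2a$, we also have, for $J\subseteq\mathcal F_t$,
$$
\alpha(J)^2\le2\sum_{f\in J}|\alpha_f|(2r_f)(2a)=\frac{128a}{h}\,n(J)\le\frac{n(J)}2.\tag{S.7}
$$

**Lemma S.2** (A step of nonzero size). *Given $c_1,C_1>0$, there is $c_2>0$ such that every signed measure $\varrho$ on $\mathbb R$ with $\varrho(\mathbb R)\ge c_1$ and $\int e^{x^2}d|\varrho|\le C_1$ satisfies*
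$$
\max_{|\gamma|\le1}\Big|\int e^{x^2/2-\gamma x}\varrho(dx)\Big|\ge c_2.
$$

*Proof.* Otherwise, take a sequence along which the maximum tends to zero. The positive and negative parts are tight and have bounded mass, so they converge weakly along a subsequence. The moment bound makes $e^{x^2/2-\gamma x}$ uniformly integrable. The limit $\varrho$ has mass at least $c_1$, while the Laplace transform of $e^{x^2/2}\varrho(dx)$ vanishes on $[-1,1]$. This forces $\varrho=0$, a contradiction. □

**Lemma S.3** (Levels of the staircase). *There are positive functions $m_0,\dots,m_{K-1}$ of $\omega$, and numbers $\gamma_t\in[-1,1]$, with the following properties. Write*
$$
\Delta_t=m_t-m_{t-1},\quad\beta_t(\omega)=\alpha(\omega\cap\mathcal F_t),\quad u_t(\omega)=x_t+\gamma_t-\beta_t(\omega),\quad M_t=\sum_\omega m_t(\omega),
$$
*and $t_0=\lfloor K/2\rfloor$. Then:*

*(i) $|\Delta_t|\le2\epsilon e^{-\beta_t^2}m_{t-1}$, and hence $|\log(m_t/m_{t-1})|\le4\epsilon$;*

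*(ii) $M_t\le e^{-c\epsilon|t-t_0|}M_{t_0}$;*

*(iii) $\sum_\omega\Delta_t(\omega)\phi(z-u_t(\omega))\ell_\omega(y)=0$ whenever $z\in\{y_1,\dots,y_K\}$.*

*Proof.* Write $m_t=W\nu_t$, where $W(\omega)=\exp\{\sum_ks_k^2\xi_k(\omega)^2/2\}$, and start from $\nu_0(\omega)=e^{-2n(\omega)}$.

At step $t$, call $\omega$ *clear* if $\omega\cap\mathcal F_t=\emptyset$. Every configuration is uniquely of the form $\omega\cup J$, with $\omega$ clear and $J\subseteq\mathcal F_t$. For an active switch $f$ owned by $k$, put
$$
\rho_f=e^{-\alpha_f(x_t-kh)}\le e^{-8n_f}.
$$
Define
$$
\nu_t(\omega\cup J)=\nu_{t-1}(\omega\cup J)+\iota_t\epsilon\,\nu_{t-1}(\omega)\,e^{\alpha(J)^2/2-\gamma_t\alpha(J)}\prod_{f\in J}(-\rho_f).\tag{S.8}
$$
The sign $\iota_t\in\{-1,1\}$ and the number $\gamma_t\in[-1,1]$ do not depend on the configuration. They are chosen in Part (ii), and the other two parts hold for any choice.

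*Part (i).* We use induction on $t$. Fix $f\in\mathcal F_t$. Before $f$ first becomes active, the identity
$$
\nu(\omega'\cup\{f\})=e^{-2n_f}\nu(\omega')\qquad\text{for all }\omega'\not\ni f
$$
is preserved by (S.8), whose coefficients involve only active switches. Since then, at most $r_f$ steps have been taken. By the induction hypothesis, each has changed the logarithm of the ratio $\nu(\omega'\cup\{f\})/\nu(\omega')$ by at most $8\epsilon$. Also $8\epsilon r_f\le ahr_f/(16L)\le n_f$.

Adding the members of $J$ one at a time therefore gives, for clear $\omega$,
$$
e^{-3n(J)}\le\frac{\nu_{t-1}(\omega\cup J)}{\nu_{t-1}(\omega)}\le e^{-n(J)}.\tag{S.9}
$$
With $\beta=\alpha(J)$, the relative change in (S.8) is at most
$$
\epsilon e^{-5n(J)+\beta^2/2+|\beta|}\le2\epsilon e^{-\beta^2},
$$
by (S.7). This proves (i), and with it positivity.

*Part (ii).* Active switches have distinct owners. For clear $\omega$, we can therefore write $W(\omega\cup J)/W(\omega)=\prod_{f\in J}W_{f,\omega}$, where $\log W_{f,\omega}=\alpha_fs_k^2\{\xi_k(\omega)+\alpha_f/2\}$ and $k$ owns $f$. Applying (S.5) to $\omega$ and $\omega\cup\{f\}$ gives
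$$
W_{f,\omega}\le e^{|\alpha_f|h/4}\le\min(2,e^{4n_f}).
$$
Let $M^\circ$ be the total $m_{t-1}$-mass of the clear configurations. By (S.9) and (S.6),
$$
M_{t-1}\le M^\circ\prod_{f\in\mathcal F_t}(1+2e^{-n_f})\le CM^\circ.
$$

For clear $\omega$, let $\varrho_\omega$ be the signed measure that places mass $\prod_{f\in J}(-\rho_fW_{f,\omega})$ at $\alpha(J)$ for each $J\subseteq\mathcal F_t$. By (S.6) and (S.7),
$$
\varrho_\omega(\mathbb R)\ge\prod_{f\in\mathcal F_t}(1-e^{-4n_f})\ge c,\qquad\int e^{x^2}d|\varrho_\omega|\le\prod_{f\in\mathcal F_t}(1+e^{-n_f})\le C.
$$
The average $\varrho=\sum_{\omega\text{ clear}}m_{t-1}(\omega)\varrho_\omega/M^\circ$ obeys the same bounds. Multiplying (S.8) by $W$ and summing gives
$$
M_t-M_{t-1}=\iota_t\epsilon M^\circ\int e^{x^2/2-\gamma_tx}\varrho(dx).
$$
By Lemma S.2, some $\gamma_t$ makes this at least $c\epsilon M_{t-1}$ in absolute value. Choose $\iota_t$ to make it positive for $t\le t_0$ and negative for $t>t_0$. This proves (ii).

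*Part (iii).* Completing the square gives
$$
W(\omega)\ell_\omega(y)=\ell_\emptyset(y)\prod_ke^{\xi_k(\omega)(y_k-kh)},\qquad e^{\beta^2/2-\gamma\beta}\phi(x-\gamma+\beta)=e^{-\beta x}\phi(x-\gamma).
$$
Let $f_k$ be the active switch owned by $k$. For clear $\omega$, these identities and (S.8) show that the configurations $\omega\cup J$ together contribute
$$
\iota_t\epsilon\,m_{t-1}(\omega)\,\ell_\omega(y)\,\phi(z-x_t-\gamma_t)\prod_{k=1}^K\big(1-e^{\alpha_{f_k}(y_k-z)}\big)
$$
to the sum in (iii). This vanishes when $z=y_k$ for some $k$. □

The staircase and its Gaussian smoothing are
$$
g(x,\omega)=m_0(\omega)+\sum_t\Delta_t(\omega)1\{x>u_t(\omega)\},\qquad\bar g(\cdot,\omega)=g(\cdot,\omega)*\phi.
$$
Let $t(x)$ be the number of steps with $x_t<x$.

**Lemma S.4** (Regularity of the staircase). *For all $x$ and $\omega$, with derivatives taken in $x$,*
$$
|g-m_{t(x)}|+|\bar g-m_{t(x)}|+|\bar g'|+|\bar g''|\le C\epsilon\,m_{t(x)}.
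$$

*Proof.* Each of the four terms has the form $|\sum_t\Delta_t\chi_t(x)|$, where $\chi_t(x)$ is respectively
$$
1\{x>u_t\}-1\{x>x_t\},\quad\Phi(x-u_t)-1\{x>x_t\},\quad\phi(x-u_t),\quad\phi'(x-u_t).
$$
In every case $e^{-\beta_t^2}|\chi_t(x)|\le Ce^{-c(x-x_t)^2}$. When $|x-x_t|\le2(1+|\beta_t|)$, the factor $e^{-\beta_t^2}$ gives this bound. Otherwise $x-u_t$ has the sign of $x-x_t$ and at least half its magnitude, and the bound follows from the decay of $\chi_t$.

By Lemma S.3(i), $m_{t-1}\le m_{t(x)}\exp\{4\epsilon(1+|x-x_t|/h)\}$. Inserting the bound on $|\Delta_t|$ and summing over $t$ proves the lemma. □

**Proof of Theorem 2.**

*Part (i): upper bound.* We may assume $K$ is large. Put
$$
p(z,y)=\sum_\omega\bar g(z,\omega)\ell_\omega(y),\qquad d(z,y)=\partial_z\log p(z,y).
$$
For small $\epsilon_0$, Lemma S.4 places both $g$ and $\bar g$ between $m_{t(x)}/2$ and $2m_{t(x)}$. It also gives $|\partial_zp|+|\partial_z^2p|\le C\epsilon p$, and hence $|\partial_zd|\le C\epsilon$. Fix $\epsilon_0$, depending only on $\kappa$, so that in addition $|\partial_zd|\le\kappa/16$.

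By Lemma S.3(iii), $d(y_k,y)=0$ for every $k$. Therefore, by (S.1),
$$
|d(z,y)|\le|w_k(y_k-z)|/8\qquad\text{for all }k,z,y.\tag{S.10}
$$

Give $(\theta,\omega)$ the prior proportional to $g(\theta,\omega)1\{\theta\in\Theta\}$, and set $\mu=\mu(\omega)$. This prior satisfies Assumption 3, and its normalising constant is at least $hM_{t_0}/2$.

For fixed $(z,y)$, define a measure on the whole line by
$$
\lambda(d\theta)=\sum_\omega g(\theta,\omega)\ell_\omega(y)\phi(z-\theta)\,d\theta.
$$
It has mass $p$, and $\int(\theta-z)\lambda(d\theta)=pd$. The unnormalised Bayes gain of a rule is the integral over $(z,y)$, averaged over any randomization, of
$$
\mathcal G=\int_\Theta\{2D(\theta-z)-D^2\}\lambda(d\theta),
$$
where $z+D$ is the reported value. Let $\Theta'=[Kh/4,3Kh/4]$.

First suppose $z\in\Theta'$. Since $g(\theta,\omega)\le4e^{4\epsilon K}\bar g(z,\omega)$, Gaussian tail bounds give
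$$
\int_{\Theta^c}\{1+(\theta-z)^2\}\lambda(d\theta)\le Ce^{-cK^2}p.
$$
In particular, $\lambda(\Theta)\ge p/2$. For a selection rule, $D$ is zero or some $w_k(y_k-z)$, so (S.10) gives $2Dpd\le pD^2/4$. Using $2|D||\theta-z|\le D^2/4+4(\theta-z)^2$ on $\Theta^c$, we obtain
$$
\mathcal G\le\{p/2-\lambda(\Theta)\}D^2+4\int_{\Theta^c}(\theta-z)^2\lambda(d\theta)\le Ce^{-cK^2}p.
$$
The integral of this bound over $z\in\Theta'$ and all $y$ is at most $CKe^{-cK^2}M_{t_0}$.

For $z\notin\Theta'$, use $2D(\theta-z)-D^2\le(\theta-z)^2$. These values of $z$ contribute at most
$$
2\int_\Theta M_{t(\theta)}E[X^21\{\theta+X\notin\Theta'\}]\,d\theta,\qquad X\sim N(0,1).
$$
When $|\theta-Kh/2|\le Kh/8$, the expectation is at most $Ce^{-cK^2}$. Otherwise, Lemma S.3(ii) gives $M_{t(\theta)}\le Ce^{-c\epsilon K}M_{t_0}$.

The guaranteed gain cannot exceed the Bayes gain. After normalising,
$$
G_K^{\rm sel}\le CK\big(e^{-cK^2}+e^{-cK/L}\big).
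$$
Finally, $L\le C(1+s^2\log K)\le C\log K$, so the factor $K$ can be absorbed by decreasing $c$.

*Part (ii): lower bound.* Write $\hat\theta_k=Z-T_k$, where $T_k=w_k(Z-Y_k)$. For constants $R\ge1$ and $\delta\in(0,1]$ chosen below, let $F(x)=\delta+\min\{1,(x-R)_+\}$. Select $k\in[K]$ with probability
$$
4^{-K}\frac{w_k}{T_k}1\{R<T_k<R+1\}\prod_{l\ne k}F(T_l),
$$
and otherwise report $Z$. These probabilities sum to at most $K2^{K-1}4^{-K}\le1$.

Selecting $k$ reduces the squared error by $T_k(2X-T_k)$. Put
$$
x_*=(R+1)/2,\qquad\psi(x)=(x-x_*)\phi(x),\qquad F_l(x)=E[F(T_l)\mid X=x].
$$
Since the $T_l$ are independent given $X$, the gain is at least $2\cdot4^{-K}\int\psi\,(\prod_lF_l)'$.

Now fix $k$ with $|b_k|\le B_k$, and let $H=\prod_{l\ne k}F_l$. This function is nondecreasing, with $H(-\infty)=\delta^{K-1}$. By Fubini's theorem,
$$
\int\psi\,(F_kH)'=\delta^{K-1}\int\psi F_k'+\int H'(t)\Big\{\psi(t)F_k(t)+\int_t^\infty\psi F_k'\Big\}dt.\tag{S.11}
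$$
It suffices to show that $\int\psi F_k'\ge c$ and that the expression in braces is nonnegative.

With $z_r=b_k+r/w_k$, we have
$$
F_k(x)=\delta+\int_R^{R+1}\Phi\Big(\frac{x-z_r}{s_k}\Big)dr.
$$
By (S.1), we can fix $R$, depending only on $\kappa$, so that for $r\in[R,R+1]$,
$$
\frac{z_r}{\sigma_k^2}-x_*\ge\frac R{2-\kappa}-\frac1\kappa-\frac{R+1}2\ge\frac1\kappa\ge\sigma_k.
$$
In particular, $x_*<z_r\le C$. Completing the square,
$$
\int\psi(x)\phi_{s_k}(x-z_r)\,dx=\phi_{\sigma_k}(z_r)\Big(\frac{z_r}{\sigma_k^2}-x_*\Big)\ge\phi(z_r/\sigma_k).
$$
Hence $\int\psi F_k'\ge I_0:=\int_R^{R+1}\phi(z_r/\sigma_k)\,dr\ge c$.

The expression in braces is clearly nonnegative for $t\ge x_*$. For $t<x_*$, we have $\int_t^\infty\psi F_k'\ge\int\psi F_k'\ge I_0$. The bound $\Phi(-u)\le\frac12e^{-u^2/2}$ for $u\ge0$ also gives
$$
|\psi(t)|\,\Phi\Big(\frac{t-z_r}{s_k}\Big)\le\frac{x_*-t}2\,\phi(z_r/\sigma_k)\exp\Big\{-\frac{\sigma_k^2(t-z_r/\sigma_k^2)^2}{2s_k^2}\Big\}\le\frac12\phi(z_r/\sigma_k).
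$$
The expression in braces is therefore at least $I_0/2-\delta\sup|\psi|$. This is nonnegative for a small $\delta$ depending only on $\kappa$.

By (S.11), the gain is at least $c\,4^{-K}\delta^{K-1}\ge e^{-CK}$. □
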